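\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\br}{\mathbb{R}}
\newcommand{\trs}{^{\top}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qed}{\hfill$\Box$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{From Voltage Equilibria to Transient Safety in DC Networks with Constant Power Loads: The Worst-Case Converter Lag Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a DC network with constant power loads has a voltage equilibrium is decided by a static test, which rests on monotonicity. The circuit itself, with its inductors and capacitors, is not monotone and may collapse although the test is passed. We determine how slowly the load converters must respond for the test to be valid for the circuit. We consider networks of any topology with at most $N$ branches, line time constants at most $\tau$, and per-unit conductances and capacitances between $1/N$ and $N$. Suppose that the peak demands pass the static test with a margin $\ve$. We prove that local low-pass filters with a lag of order $\tau\min\{\ve^{-1}\log N,\log^2(N/\ve)\}$ keep every voltage above the bound supplied by the test. This holds, from a no-load start, for all time-varying demands bounded in modulus by the peaks. Once the demands settle, the voltages converge to the dominant equilibrium. For any fixed margin below $1/2$, the order $\tau\log N$ is optimal: on large trees of identical lines, every converter law whose lag is below a small multiple of $\tau\log N$, even a nonlinear or centralized one, allows a voltage excursion of more than $50\%$ at a vanishing load level. The main tool is an approximate maximum principle for RLC networks.
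\end{abstract}

\section{Introduction}
\label{sec1}

A power system that has a high-voltage steady state must still reach it, and must avoid voltage collapse while its loads are switched. For DC networks with constant power loads, the steady state is well understood. It is described by the positive solutions of
\begin{equation}
\label{static}
Ax+b/x=w,
\end{equation}
where $A$ is the conductance matrix, $b$ collects the power demands, $w$ accounts for the sources, and the quotient is component-wise. Matveev, Machado, Ortega, Schiffer and Pyrkin \cite{MMOSP} studied \eqref{static} through the monotone equation $\dot x=w-Ax-b/x$. Under a generic assumption they proved that, if solutions exist, one of them dominates the others and is stable for this equation. For networks fed by voltage sources, the set of feasible demands was later characterized completely in \cite{JDS}.

The auxiliary equation of \cite{MMOSP} describes a network without inductances, and its verdict need not hold for the physical circuit. In the first numerical example of \cite{MMOSP}, for instance, the dominant equilibrium is unstable for the circuit (see Section~\ref{sec3}). The circuit has been studied by other means. Topology-independent conditions for local stability are given in \cite{BIPT,CICT}, and \cite{LCM} certifies feasibility and stability of the operating point for uncertain loads. The behavior under load switching is listed as an open question in \cite{BIPT}. The closest result we know is \cite{CBT}, where Brayton--Moser potentials give capacitor sizes that guarantee recovery from an individual switching event, under bounds on the total power and the total resistance. Such aggregate bounds are tight for a single line, but in a large network they can lie far below the limit set by \eqref{static}.

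In this paper we ask when the exact static test certifies the circuit under {\em arbitrary} load variations. The design quantity is the {\em lag} of a converter, that is, the time by which the current it draws may trail the current its load requests. The lag measures the storage that the converter needs, so it should be small. Let $\tau$ bound the $L/R$ ratios of the lines, and let $N$ bound the number of branches and the spread of the component values. We prove the following, for solutions that start from the no-load steady state.

\begin{enumerate}[{\bf C1.}]
\item If the peak demands pass the static test with a margin $\ve$, explicit local filters of lag $O(\ve^{-1}\tau\log N)$, or $O(\tau\log^2(N/\ve))$, keep all voltages above the static bound for all demands bounded in modulus by the peaks. Demands that become constant lead to the dominant equilibrium. If nonnegative demands fail the test, no finite lag keeps the voltages bounded away from zero.
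\item For a fixed margin below $1/2$ and large $N$, a lag of order $\tau\log N$ is necessary in the worst case, whatever law the converters use. The worst case occurs on lightly loaded binary trees of identical lines.
\item For every network of RL branches and bus capacitors, of any size, the filter $(1+(k+2)\tau s)^{-k}$ makes all impulse responses from currents to voltages nonnegative, up to an error $2^{-k}/\min_iC_i$.
\end{enumerate}

Thus a logarithmic lag restores, up to a prescribed error, the monotonicity on which \cite{MMOSP} relies. The results concern scaling, and our numerical constants are very conservative.

Several ingredients of the proofs have a history. The peak-to-peak gain of a positive system equals its static gain \cite{Ran}. Our $\ell^p$ estimate for complex conductances adapts the idea of $L^p$-dissipativity, or $p$-ellipticity, of \cite{CM,CD}. Testing a diffusion equation with negative powers of its solution goes back to Moser \cite{Mos}. The lower bound uses the Poisson integral, as in the theory of performance limitations and of string instability \cite{FL,SPH,MB}. To our knowledge, the sufficiency in {\bf C1} and the statements {\bf C2} and {\bf C3} are new.

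Section~\ref{sec2} introduces the model and states the results. Section~\ref{sec3} relates them to the DC systems of \cite{MMOSP}, and Section~\ref{sec4} concludes. The proofs are collected in the Appendices.\\

\noindent{\bf Notation} Inequalities, quotients and the modulus $|\cdot|$ of vectors and matrices are entry-wise, and $\one$ is the vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms, and $\succeq$ is the semidefinite order. We write $\hat u$ for the Laplace transform of $u$, and $*$ for convolution.

\section{Analysis of the Circuit of Interest}
\label{sec2}

Consider a connected graph whose nodes are the buses $1,\dots,n$ and the ground $0$. Let $\cB$ be its node-branch incidence matrix without the row of the ground. Branch $e$ has a conductance $g_e>0$, a series inductance $\tau_e/g_e\ge0$ and a constant series voltage source $\nu_e$. Bus $i$ has a capacitance $C_i>0$, and $C:=\diag(C_i)$. The bus voltages $V$ and branch currents $J$ obey
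\begin{equation}
\label{net}
\begin{aligned}
C\dot V&=-\cB J-I^{\rm c}-I,\\
\tau_e\dot J_e&=-J_e+g_e(\cB\trs V-\nu)_e ,
\end{aligned}
\end{equation}
where $I^{\rm c}$ are constant current loads and $I$ are the converter currents. Voltage sources and constant impedance loads are branches to the ground. Put
$$
A:=\cB\diag(g_e)\cB\trs,\qquad w:=\cB\diag(g_e)\nu-I^{\rm c}.
$$
The matrix $A$ is positive definite with nonpositive off-diagonal entries, so $Z:=A^{-1}\ge0$. We assume that the open-circuit voltages $x^0:=Zw$ are positive, and let $E:=\|x^0\|_\infty$.

The demand $P(t)\in\br^n$ is a measurable function of time, and it requests the currents $F:=P/V$. The converters that we propose pass each request through $k_i$ first-order stages:
\begin{equation}
\label{conv}
\Big(1+T_i\frac{d}{dt}\Big)^{k_i}I_i=F_i .
\end{equation}
For $P\equiv b$, the equilibrium voltages of \eqref{net}, \eqref{conv} are the solutions of \eqref{static}. Unless stated otherwise, {\em solutions start at $t=0$ from the no-load steady state, with the converters at rest, and are considered as long as $V>0$}.

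Define
\begin{equation}
\label{imp}
A_\zeta:=\cB\diag\Big(\frac{g_e}{1+\tau_e\zeta}\Big)\cB\trs,\quad \cZ(s):=(sC+A_s)^{-1},
\end{equation}
and let $K(t)$ be the impulse response of the transfer matrix $\cZ(s)\diag\big((1+T_is)^{-k_i}\big)$. Then
\begin{equation}
\label{volt}
V(t)=x^0-\int_0^tK(t')F(t-t')\,dt' .
\end{equation}
The static test involves $Z=\int_0^\infty K\,dt$, whereas the worst transients are governed by
$$
M:=\int_0^\infty|K(t)|\,dt\ \ge Z .
$$
We address three questions.
\begin{enumerate}[{\bf Q1}]
\item Can converter dynamics sustain a demand that fails the static test?
\item Which converters make the test sufficient for safety and convergence?
\item How small can their lag be?
\end{enumerate}

\subsection{The simplest example}

Let one bus be fed through one line with conductance $g$ and time constant $\tau>0$. With an ideal load ($k=0$), an equilibrium $\bar x$ is unstable whenever $C<\tau b/\bar x^2$, since the trace of the Jacobian is then positive. Now take $k=2$ and $T=2\tau$. With $a:=1/(2\tau)$ and $\omega^2:=g/(C\tau)-a^2$,
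$$
\hat K(s)=\Big(\frac12+\frac{1/2}{1+2\tau s}\Big)\frac{1/(2\tau^2C)}{(s+a)\big((s+a)^2+\omega^2\big)} .
$$
The last factor is the transform of a positive multiple of $e^{-at}(1-\cos\omega t)/\omega^2$, which is nonnegative for real and for imaginary $\omega$. Hence $K\ge0$ and $M=Z$, however lightly damped the circuit is.

In a network, resonances at successive buses reinforce each other. We will see that no fixed filter works for all networks, but that the required lag grows very slowly.

\subsection{Size, margin and lag}

\begin{assumption}\em
\label{ass}
For some $\tau>0$ and $N\ge2$, the network has at most $N$ branches and, in a suitable unit of conductance,
$$
\tau_e\le\tau,\qquad N^{-1}\le g_e\le N,\qquad N^{-1}\le C_i/\tau\le N
$$
for all branches $e$ and buses $i$.
\end{assumption}

Every network satisfies this assumption for some $\tau$ and $N$. Only $\ln N$ enters the conditions on the converters.

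\begin{definition}\em
A vector $b\ge0$ has {\em margin} $\ve\in(0,1)$ with {\em floor} $y>0$ if
\begin{equation}
\label{margin}
y+Z(b/y)\le x^0-\ve E\one .
\end{equation}
\end{definition}

Equality in \eqref{margin} is equation \eqref{static} with the open-circuit voltages lowered by $\ve E$. If $\tilde x$ solves \eqref{static} for the larger demand $b/(1-\delta)^2$, then $y:=(1-\delta)\tilde x$ satisfies $y+Z(b/y)=(1-\delta)x^0$. Thus every $b\ge0$ strictly below the loadability limit has a positive margin.

The next definition applies to any rule that generates locally integrable currents $I$. The rule may be nonlinear, may use measurements from all buses, and may be designed for the network at hand.

\begin{definition}\em
\label{deflag}
The converters have {\em lag at most} $\Theta$ if, along every solution and for all $i$ and $t$,
\begin{equation}
\label{lag}
\Big|\int_0^t(I_i-F_i)\,dt'\Big|\le\Theta\sup_{[0,t]}|F_i| .
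\end{equation}
\end{definition}

The left-hand side is the charge that has been requested but not drawn. For \eqref{conv}, it is the modulus of the convolution of $F_i$ with the tail of a probability density of mean $k_iT_i$. So these converters have lag at most $\max_ik_iT_i$.

\subsection{Main results on system \eqref{net}}

The answer to {\bf Q1} is an elementary consequence of convexity.

\begin{proposition}\em
\label{nec}
Let $P\equiv b\ge0$, and let the converters have finite lag. If a solution of \eqref{net} satisfies $V(t)\ge y>0$ for all $t\ge0$, then \eqref{static} has a solution $\bar x\ge y$.
\end{proposition}

Our main result is the converse, up to the margin.

\begin{proposition}\em
\label{main}
Consider \eqref{net}, \eqref{conv} under Assumption~\ref{ass}, and let $b\ge0$ have margin $\ve$ with floor $y$. Suppose that one of the following holds.
\begin{enumerate}[{\bf (a)}]
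\item $k_i\ge7\ln N$ and $T_i\ge600\,\tau/\ve$ for all $i$.
\item $k_i\ge k_0$ and $T_i\ge(k_0+2)\tau$ for all $i$, where $k_0:=\lceil30\ln(N/\ve)\rceil$.
\end{enumerate}
Then the following is true for every measurable demand with $|P(t)|\le b$.
\begin{enumerate}[{\bf I)}]
\item The solution is defined on $[0,\infty)$ and satisfies $|V(t)-x^0|\le x^0-y$. In particular, $V(t)\ge y$.
\item If $P(t)=\bar P$ for all large $t$, then $V(t)$ converges exponentially to a solution $\bar x$ of $Ax+\bar P/x=w$ that dominates all its positive solutions. The corresponding equilibrium of \eqref{net}, \eqref{conv} is locally exponentially stable.
\end{enumerate}
\end{proposition}

The proofs of both propositions are given in Appendix~\ref{appD}.\\

To answer {\bf Q3}, let $\mathcal T_d$ be the network whose buses form a complete binary tree of depth $d$, with each leaf joined by one more branch to a source of voltage $1$. All branches have $g_e=1$ and $\tau_e=\tau$, all buses have $C_i=\tau/300$, and $I^{\rm c}=0$. Thus $x^0=\one$. Let every leaf demand the constant power $\beta$ from $t=0$ on, and let the other buses demand nothing. Equation \eqref{static} is then solvable for all $\beta\le1/4$.

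\begin{proposition}\em
\label{lower}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\beta\ge0.9^d$, and suppose that either
\begin{enumerate}[{\bf (i)}]
\item the converters have lag at most $c\tau d$, or
\item they are given by \eqref{conv} with $k_i=k$, $T_i=T$ and $k\ln(1+32T/\tau)\le d/10$.
\end{enumerate}
Then $\mathcal T_d$ has no positive solution on $[0,\infty)$ whose leaf voltages stay in $[1/2,3/2]$.
\end{proposition}

\begin{corollary}\em
\label{cor}
Fix $\ve\in(0,1/2)$. Let $\Theta_N$ be the infimum of all $\Theta$ such that, for every network satisfying Assumption~\ref{ass} and all $b,y$ satisfying \eqref{margin}, some converters of lag at most $\Theta$ guarantee statement {\bf I)}. Then, for all large $N$,
$$
c'\tau\ln N\le\Theta_N\le600\,\ve^{-1}\tau\lceil7\ln N\rceil,
$$
where $c'>0$ is an absolute constant.
\end{corollary}

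These two statements are proved in Appendix~\ref{appE}.\\

Proposition~\ref{main} rests on the following approximate maximum principle for the linear circuit, which is proved in Appendices~\ref{appB} and~\ref{appC}.

\begin{proposition}\em
\label{maxp}
\begin{enumerate}[{\bf (i)}]
\item Let $\tau_e\le\tau$ for all $e$, and let $k_i=k\ge1$ and $T_i=T\ge(k+2)\tau$ for all $i$. Then, with no other restriction on the network,
$$
K_{ij}(t)\ge-2^{-k}/\min_lC_l\qquad\forall i,j,\ \forall t\ge0 .
$$
\item Let $\ve\in(0,1)$. Under Assumption~\ref{ass} and either {\bf (a)} or {\bf (b)},
\begin{equation}
\label{gain}
Mf\le Zf+\ve\|Zf\|_\infty\one\qquad\forall f\ge0 .
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{A procedure to certify transients}

Given the peak demands $b$, choose $\ve$ and solve \eqref{static} with $w$ replaced by $w-\ve EA\one$, for example with the characteristic solutions of \cite{MMOSP}. If a solution $y$ exists and respects the lower voltage limits, tune the converters according to {\bf (a)} or {\bf (b)}. The limits are then respected under every admissible switching pattern. The tuning uses only $\tau$, $N$ and $\ve$, and each converter measures only its own voltage.

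If the network is known, $M$ can be computed for a candidate filter. The proof of Proposition~\ref{main} needs only the inequality $y+M(b/y)<x^0$, and checking it directly avoids our conservative constants.

\subsection{Some additional properties of system \eqref{net}}

\noindent{\bf P1} Proposition~\ref{main} also holds for solutions that start from any of the equilibria in {\bf II)}. It suffices to extend $F$ to $t<0$ by its equilibrium value and to integrate over $[0,\infty)$ in \eqref{volt}.\\

\noindent{\bf P2} The bound $V\ge y$ tolerates more generation. Let $-a\le P(t)\le b$ with $a\ge0$, and let {\bf (a)} or {\bf (b)} hold with $\ve$ replaced by some $\ve'\in(0,1)$ such that $\ve'\|Z((a+b)/y)\|_\infty<2\ve E$. The positive and negative parts of $K$ integrate to $(M\pm Z)/2$. So, as long as $V\ge y$,
$$
x^0-V\le Z(b/y)+\tfrac12(M-Z)\big((a+b)/y\big)<x^0-y ,
$$
and the floor is never reached.\\

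\noindent{\bf P3} The converters need not be slower than the network. Under Assumption~\ref{ass}, the $RC$ time constants can be as large as $\tau$ times a power of $N$, far above the lag in {\bf (a)}.\\

\noindent{\bf P4} The proof of Proposition~\ref{lower} uses \eqref{lag} only while the leaf voltages are in $[1/2,3/2]$. It therefore covers ideal loads with added input capacitors $C'$, for which \eqref{lag} then holds with $\Theta=C'/(2\beta)$.

\section{Transient Safety of Some Canonical DC Power Systems}
\label{sec3}

\subsection{Multi-terminal HVDC networks and DC microgrids}

Both DC models of \cite[Section~III]{MMOSP} have the form \eqref{net}, \eqref{conv}. In the HVDC model, lines to voltage-controlled terminals are branches to the ground with a source, and $k_i=1$. In the microgrid model with constant inputs, the output filters of the generators are such branches, and $k_i=0$. Proposition~\ref{main} applies to both once the constant power devices are given the filters {\bf (a)} or {\bf (b)}, which leaves the equilibria unchanged.

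The high order of these filters matters. By Proposition~\ref{lower}(ii), a filter of fixed order $k\ge1$ needs $T>\tau(e^{d/(10k)}-1)/32$ on $\mathcal T_d$ for large $d$. This is a power of the number of buses.

\subsection{An RLC benchmark}

The circuit of \cite[Section~IV-A]{MMOSP} is a chain of two buses fed at $24$\,V. Its lines have $r=(0.04,0.06)\,\Omega$ and $L=(78,98)\,\mu$H, and its buses have $C=(2,1)$\,mF. For $b=(500,450)$\,W the dominant equilibrium is $\bar x\approx(22.24,20.95)$\,V. With ideal loads, the Jacobian of the circuit at $\bar x$ has the trace
$$
\sum_{i=1}^2\Big(\frac{b_i}{C_i\bar x_i^2}-\frac{r_i}{L_i}\Big)\approx(1531-1125)\,{\rm s}^{-1}>0 ,
$$
so this equilibrium is unstable. On the other hand, $y=(19.5,18)$ gives $y+Z(b/y)\approx(21.53,21.53)$, so $b$ has margin $0.1$. With the converters of Proposition~\ref{main}, the same equilibrium is stable, and no demand with $|P|\le b$ takes the voltages below $19.5$\,V and $18$\,V.

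\section{Conclusions}
\label{sec4}

For DC networks satisfying Assumption~\ref{ass}, the static test with a fixed margin certifies the RLC circuit under all load variations within the peaks, provided that the converters use suitable filters with a lag of order $\tau\log N$. In the worst case, no converter law achieves this with a lag of smaller order.

We have not determined the optimal dependence on the margin, and the constants in Corollary~\ref{cor} are many orders of magnitude apart. Faults, line switching, the energy management inside the converters and coupled AC dynamics are outside our model.

\appendices

\section{Technical Facts}
\label{appA}

In the Appendices, time is measured in units of $\tau$. Thus $\tau=1$, the matrix $C$ stands for $C/\tau$, and $Z$ and $M$ are unchanged. Let $u:=x^0-V$ and $\iota:=J^0-J$, where $J^0$ are the no-load currents. Then
\begin{equation}
\label{dev}
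C\dot u=-\cB\iota+I,\qquad\tau_e\dot\iota_e=-\iota_e+g_e(\cB\trs u)_e .
\end{equation}
For $I=0$, the energy $\frac12u\trs Cu+\frac12\sum_e\tau_e\iota_e^2/g_e$ has the derivative $-\sum_e\iota_e^2/g_e$. Since $\cB\trs$ is injective, LaSalle's principle shows that \eqref{dev} is exponentially stable.

\begin{lemma}\em
\label{crude}
Under Assumption~\ref{ass}, all eigenvalues of $A$ are at least $N^{-3}$, we have $A\succeq N^{-4}C$, and $\|f\|_1\le N^2\|Zf\|_\infty$ for all $f\ge0$.
\end{lemma}
{\bf Proof:} The entry $Z_{ii}$ is the effective resistance between bus $i$ and the ground. It is at most the resistance of a path, hence at most $N^2$. As $n\le N$, the trace of $Z$ is at most $N^3$, which gives the first two claims. The vector $A\one\ge0$ lists the conductances to the ground, whose sum is at most $N^2$. The last claim follows from $\|f\|_1=(A\one)\trs Zf$. \qed

\begin{lemma}\em
\label{res}
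Let Assumption~\ref{ass} hold, $T\ge3$ and $\sigma:=1/(TN^4)$.
\begin{enumerate}[{\bf (i)}]
\item If $\re s\ge-\sigma$ and $|\zeta|\le1/2$, then $\|(sC+A_\zeta)^{-1}\|\le3N^3$.
\item If $-\sigma\le\re s\le0$, then $\|\cZ(s)\|\le4N^3(1+|s|^2)$.
\item Let $\hat\rho$ be a strictly proper rational matrix with no poles in $\re s\ge-\sigma$. If $\|\hat\rho(s)\|\le a|1+Ts|^{-2}$ on $\re s=-\sigma$, then $\|\rho(t)\|\le ae^{-\sigma t}/T$.
\end{enumerate}
\end{lemma}
{\bf Proof:} Let $x\in\mathbb C^n$ be a unit vector.

(i) Since $\re\,(1+\tau_e\zeta)^{-1}\ge2/3$, Lemma~\ref{crude} gives
$$
\re x^*(sC+A_\zeta)x\ge(\tfrac23-\sigma N^4)\,x^*Ax\ge\tfrac13N^{-3}.
$$

(ii) For $|s|\le1/2$, use (i) with $\zeta=s$. Otherwise write $s=-\gamma+\ii\omega$, so that $|\omega|>\gamma\ge0$. Put $\chi:=x^*(sC+A_s)x$ and $a_e:=g_e|(\cB\trs x)_e|^2$. The capacitive terms cancel in
$$
\re\chi+\frac\gamma\omega\im\chi=\sum_e\frac{a_e(1-2\gamma\tau_e)}{|1+\tau_es|^2}\ge\frac{N^{-3}}{2(1+|s|^2)} ,
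$$
and the left-hand side is at most $2|\chi|$.

(iii) Invert the Laplace transform along $\re s=-\sigma$. On this line $|1+Ts|^2\ge\frac14+T^2\omega^2$, and $\frac1{2\pi}\int_{\br}(\frac14+T^2\omega^2)^{-1}d\omega=1/T$. \qed

\begin{lemma}\em
\label{mono}
Increasing some of the $k_i$ or $T_i$ does not increase any entry of $M$.
\end{lemma}
{\bf Proof:} For $T'\ge T$, both $(1+T's)^{-1}$ and
$$
\frac{1+Ts}{1+T's}=\frac T{T'}+\Big(1-\frac T{T'}\Big)\frac1{1+T's}
$$
are transforms of probability measures. So each column of $K$ is convolved with a probability measure, which does not increase $L^1$ norms. \qed

\begin{lemma}\em
\label{lapl}
Consider a solution on $[0,\infty)$ with bounded $F$ and converters of finite lag, and put $W(t):=\int_0^t(I-F)\,dt'$. Then $W$ and $u$ are bounded, and $\hat u=\cZ\hat I$ for $\re s>0$, where $\hat I:=\hat F+s\hat W$.
\end{lemma}
{\bf Proof:} The function $W$ is bounded by \eqref{lag}. The impulse response $z$ of $\cZ$ and its derivative decay exponentially. Integration by parts gives $u=z*F+z(0)W+\dot z*W$, and both remaining claims follow. \qed

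\section{Proof of Proposition~\ref{maxp}: Claim (i), and Claim (ii) under (b)}
\label{appB}

{\bf Claim (i).} We show that each stage of the filter halves the lower bound. Fix a bus $j$ and put $C_{\min}:=\min_iC_i$. Let $u^{(l)}$ be the $j$th column of the impulse response of $\cZ(s)(1+Ts)^{-l}$. We prove by induction that
$$
u^{(l)}(t)\ge-(2^{-l}/C_{\min})\one,\qquad l=0,\dots,k .
$$
The function $u^{(0)}$ is a free motion of \eqref{dev} with initial energy $1/(2C_j)$. Hence $C_i(u_i^{(0)})^2\le1/C_j$, which settles $l=0$.

Let $1\le l\le k$ and $\eta:=2^{1-l}/C_{\min}$. The function $u:=u^{(l)}$ solves \eqref{dev} from rest, with $I_i=0$ for $i\ne j$ and with $I_j$ equal to the probability density
\begin{equation}
\label{erl}
h_l(t):=\frac{t^{l-1}e^{-t/T}}{T^l(l-1)!}.
\end{equation}
Moreover, $u+T\dot u=u^{(l-1)}\ge-\eta\one$. Put $v_i:=1+u_i/\eta$ and $v_0:=1$, and interpolate $v$ linearly along each branch, with a parameter $\theta\in[0,1]$. At every point of every branch, $v(0)=1$ and
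\begin{equation}
\label{slow}
T\dot v\ge-v ,
\end{equation}
so $v>0$ at all times.

Let $p:=2k+2$ and $\Psi(v):=v^{-p}-1+p(v-1)$. This function is convex and nonnegative, with $\Psi(1)=\Psi'(1)=0$ and $\Psi'\le p$. For a branch $e$, let $m_e:=\int_0^1\Psi''(v)\,d\theta>0$. Then
\begin{equation}
\label{sec}
\big(\cB\trs\Psi'(v)\big)_e=m_e(\cB\trs u)_e/\eta .
\end{equation}
Since $\Psi''$ is a multiple of $v^{-p-2}$, inequality \eqref{slow} yields
\begin{equation}
\label{mdot}
\dot m_e\le(p+2)m_e/T\le2m_e .
\end{equation}
Consider the storage function
$$
S:=\eta\sum_iC_i\Psi(v_i)+\frac1{2\eta}\sum_e\frac{\tau_em_e}{g_e}\,\iota_e^2 .
$$
When $S$ is differentiated along \eqref{dev}, the terms containing $\iota_e(\cB\trs u)_e$ cancel by \eqref{sec}. In view of \eqref{mdot} and $\tau_e\le1$,
$$
\dot S=\Psi'(v_j)h_l-\frac1\eta\sum_e\frac{\iota_e^2}{g_e}\Big(m_e-\frac{\tau_e\dot m_e}2\Big)\le p\,h_l .
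$$
As $S(0)=0$, we get $S\le p$. Therefore
$$
\Psi(v_i)\le p\,2^{l-1}\le(k+1)2^k\le4^k .
$$
But $v_i\le1/2$ would imply $\Psi(v_i)\ge\Psi(1/2)=4^{k+1}-k-2>4^k$. So $v_i>1/2$, that is, $u_i>-\eta/2$. This completes the induction. \qed

{\bf Claim (ii) under (b).} By Lemma~\ref{mono}, we may take $k_i=k:=k_0\ge21$ and $T_i=T:=k+2$. Let $\sigma:=1/(TN^4)$. On the line $\re s=-\sigma$ we have $|1+Ts|\ge1/2$ and $1+|s|^2\le2|1+Ts|^2$. By Lemma~\ref{res}(ii), $\|\hat K(s)\|\le8N^32^{k-4}|1+Ts|^{-2}$ there. Lemma~\ref{res}(iii) then gives $\|K(t)\|\le N^32^ke^{-\sigma t}$.

The difference $M_{ij}-Z_{ij}$ is twice the integral of the negative part of $K_{ij}$. Using claim (i),
\begin{align*}
M_{ij}-Z_{ij}&\le2\int_0^\infty\min\{N2^{-k},N^32^ke^{-\sigma t}\}\,dt\\
&=2TN^52^{-k}\big(1+\ln(N^24^k)\big)\\
&\le4(k+2)^2N^52^{-k}.
\end{align*}
For $k\ge21$ we have $4(k+2)^2\le2^{0.6k}$, and the choice of $k_0$ gives $2^{-0.4k}\le(\ve/N)^8$. Thus $M_{ij}-Z_{ij}\le\ve N^{-2}$, and \eqref{gain} follows from Lemma~\ref{crude}. \qed

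\section{Proof of Proposition~\ref{maxp}: Claim (ii) under (a)}
\label{appC}

The variable $s$ enters \eqref{imp} through the capacitors and through the inductors. We replace its second occurrence by an independent parameter $\zeta$. This gives an RC network with complex conductances, whose impulse response is
$$
G(t,\zeta):=\exp(-tC^{-1}A_\zeta)\,C^{-1}=\sum_{l\ge0}\zeta^lG_l(t),\quad|\zeta|<1 .
$$
Note that $G_0\ge0$ and $\int_0^\infty G_0\,dt=Z$. The following lemma is the key estimate. Its admissible radius is of order $p^{-1/2}$, and this exponent is what leads to the optimal lag.

\begin{lemma}\em
\label{lp}
Let Assumption~\ref{ass} hold, $p\ge4$ and $|\zeta|\le1/(5\sqrt p)$. If $f\ge0$ and $\|Zf\|_\infty=1$, then
$$
\int_0^\infty|G(t,\zeta)|f\,dt\le14N^{7/p}\one .
$$
\end{lemma}
{\bf Proof:} Let $C\dot u=-A_\zeta u+\varphi(t)$ and $u(0)=0$, where $\varphi$ is complex and $|\varphi|\le f$. The phases of $\varphi$ can be chosen to cancel those of any row of $G$. So it suffices to prove that $|u_i(t)|\le14N^{7/p}$.

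Put $\xi:=Zf\in[0,1]^n$. Set $u=\xi=0$ at the ground and interpolate $u$ and $\xi$ linearly along the branches. In this proof a prime denotes the derivative in the branch parameter $\theta$. Define
$$
\varrho:=\frac{|u|^p}{(1+\xi)^{p/4}},\qquad\alpha:=\frac\varrho u,\qquad\lambda:=\frac\varrho{4(1+\xi)} .
$$
These are $C^1$ functions of $(u,\xi)$ that vanish at $u=0$. Let $S:=\frac1p\sum_iC_i\varrho_i$, so that $\dot S=\re\sum_i\alpha_i(\varphi-A_\zeta u)_i$. We add the quantity $\sum_i\lambda_i(A\xi-f)_i=0$ and sum by parts. With $\kappa_e:=(1+\tau_e\zeta)^{-1}$, this gives
\begin{equation}
\label{sdot}
\begin{aligned}
\dot S={}&\sum_i\big(\re\,\alpha_i\varphi_i-\lambda_if_i\big)\\
&-\sum_eg_e\int_0^1\big[\re(\kappa_e\alpha'u')-\lambda'\xi'\big]d\theta .
\end{aligned}
\end{equation}

The $i$th term of the first sum is at most $f_i\varrho_i(|u_i|^{-1}-1/8)$. This is positive only if $|u_i|<8$, and it never exceeds $8^{p-1}f_i$. By Lemma~\ref{crude}, the first sum is at most $8^{p-1}N^2$.

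On a branch, $u$ vanishes either identically, in which case the branch contributes nothing, or at no more than one point. Where $u\ne0$, write
$$
z:=\frac{u'}u=z_1+\ii z_2,\qquad q:=\frac{\xi'}{4(1+\xi)},\qquad\mu:=z_1-q .
$$
Then $\varrho'=p\mu\varrho$, and
$$
\alpha'u'=\varrho\,(p\mu-z)z,\qquad\lambda'\xi'=\varrho\,(p\mu q-4q^2).
$$
So the integrand in \eqref{sdot} equals
$$
\varrho\,\big[Q+\re\big((\kappa_e-1)(p\mu-z)z\big)\big],
$$
where $Q:=p\mu^2-z_1^2+z_2^2+4q^2$. Since $z_1^2\le2\mu^2+2q^2$ and $p\ge4$,
$$
Q\ge(p-2)\mu^2+2q^2+z_2^2\ge\max\{p\mu^2/2,\ |z|^2\}.
$$
It follows that $|(p\mu-z)z|\le(\sqrt{2p}+1)Q\le2\sqrt p\,Q$. Also, $|\kappa_e-1|\le|\zeta|/(1-|\zeta|)\le1/(4\sqrt p)$. Hence the integrand is at least
$$
\tfrac12\varrho Q\ge\tfrac12\varrho|z|^2\ge\frac{2^{1-p/4}}{p^2}\Big(\big(|u|^{p/2}\big)'\Big)^2 .
$$
Let $v_i:=|u_i|^{p/2}$. By the Cauchy--Schwarz inequality, the sum over the branches in \eqref{sdot} is at least $2^{1-p/4}p^{-2}\,v\trs Av$. Lemma~\ref{crude} gives $v\trs Av\ge N^{-4}v\trs Cv\ge pN^{-4}S$. Altogether,
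$$
\dot S\le8^{p-1}N^2-2^{1-p/4}p^{-1}N^{-4}S .
$$
As $S(0)=0$, we obtain $S\le p\,2^{p/4-1}8^{p-1}N^6$. Finally, $|u_i|^p\le p\,2^{p/4}NS$, so that
$$
|u_i|\le(p/4)^{2/p}\,8\sqrt2\,N^{7/p}\le14N^{7/p},
$$
where we used $(p/4)^{2/p}\le e^{1/(2e)}<1.21$. \qed

{\bf Proof of the claim.} By Lemma~\ref{mono}, we may take $k_i=k:=\lceil7\ln N\rceil\ge5$ and $T_i=T:=600/\ve$. Let $f\ge0$ be normalized by $\|Zf\|_\infty=1$. With $H(s):=(1+Ts)^{-k}$ and $r:=k-2$, define $\Delta$ by
\begin{equation}
\label{split}
\hat K(s)=\sum_{l=0}^{r-1}\hat G_l(s)\,s^lH(s)+\Delta(s)H(s).
\end{equation}
We bound the contribution of each term to $Mf$. The term $l=0$ has a nonnegative impulse response and contributes exactly $Zf$.

{\em The terms $1\le l<r$.} Apply Lemma~\ref{lp} with $p:=4k/l$, together with Cauchy's formula on the circle $|\zeta|=1/(5\sqrt p)$. Since $N^{7/p}\le e^{l/4}$,
\begin{equation}
\label{coef}
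\int_0^\infty|G_l|f\,dt\le14\Big(10\,e^{1/4}\sqrt{k/l}\Big)^l\one .
\end{equation}
The density $h_m$ in \eqref{erl} is unimodal, with maximum at most $1/(T\sqrt m)$. This is clear for $m=1$ and follows from Stirling's inequality for $m\ge2$. So $s(1+Ts)^{-m}$ is the transform of a measure of total variation at most $2/(T\sqrt m)$. Take $m:=\lfloor k/l\rfloor\ge k/(2l)$ and write
$$
s^lH(s)=\big(s(1+Ts)^{-m}\big)^l(1+Ts)^{-(k-ml)} .
$$
This is the transform of a measure of total variation at most $(\sqrt{8l/k}/T)^l$. In the product with \eqref{coef}, the powers of $k/l$ cancel. Thus the $l$th term contributes at most $14(37/T)^l\one$. The sum of these contributions is at most $518\,(T-37)^{-1}\one\le0.93\,\ve\one$.

{\em The remainder.} Let $\sigma:=1/(TN^4)$. The $\hat G_l(s)$ are the Taylor coefficients in $\zeta$ of $(sC+A_\zeta)^{-1}$. They are strictly proper rational matrices, and $\|\hat G_l(s)\|\le3N^32^l$ for $\re s\ge-\sigma$ by Lemma~\ref{res}(i). In particular, $\Delta=\cZ-\sum_{l<r}s^l\hat G_l$ has no poles in this half-plane.

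Let $\re s=-\sigma$. If $|s|\le1/4$, the Taylor series converges at $\zeta=s$ to $\cZ(s)$, so $\|\Delta(s)\|\le6N^3(2|s|)^r$. If $|s|>1/4$, then
$$
\sum_{l<r}\|s^l\hat G_l(s)\|\le6N^3(4|s|)^r,\qquad\|\cZ(s)\|\le5N^3(4|s|)^r,
$$
where the second bound uses Lemma~\ref{res}(ii) and $r\ge2$. In both cases $\|\Delta(s)\|\le11N^3(4|s|)^r$. On this line $|1+Ts|\ge T|s|$, and therefore
$$
\|\Delta(s)H(s)\|\le11N^3(4/T)^r|1+Ts|^{-2}.
$$
By Lemmas~\ref{res}(iii) and~\ref{crude}, the remainder contributes at most $11N^9(4/T)^r\one$. Here $4/T=\ve/150$ and $150^r\ge e^{5r}\ge e^{-10}N^{35}$. So this contribution is at most $11e^{10}N^{-26}\ve\one\le0.01\,\ve\one$. Adding the contributions proves \eqref{gain}. \qed

\section{Proofs of Propositions~\ref{nec} and~\ref{main}}
\label{appD}

{\bf Proof of Proposition~\ref{nec}:} The request $F=b/V$ is bounded, so Lemma~\ref{lapl} applies. For $\sigma>0$, the averages $x_\sigma:=\sigma\hat V(\sigma)\ge y$ and $F_\sigma:=\sigma\hat F(\sigma)$ are bounded uniformly in $\sigma$, and
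$$
x_\sigma=x^0-\cZ(\sigma)\big(F_\sigma+\sigma^2\hat W(\sigma)\big).
$$
Jensen's inequality gives $F_\sigma\ge b/x_\sigma$. Let $\sigma\to0$ along a sequence on which both averages converge. Since $\sigma^2\hat W(\sigma)\to0$ and $Z\ge0$, the limit $x_*\ge y$ of $x_\sigma$ satisfies $x_*\le x^0-Z(b/x_*)$. The map $x\mapsto x^0-Z(b/x)$ preserves order. So its iterates from $x_*$ increase, are bounded by $x^0$, and converge to a solution of \eqref{static}. \qed

{\bf Proof of Proposition~\ref{main}:} {\bf Claim I)} The map $\Gamma(x):=x^0-M(b/x)$ preserves the order of positive vectors. By \eqref{margin}, $\|Z(b/y)\|_\infty<E$. Hence \eqref{gain} and \eqref{margin} give $\Gamma(y)>y$, strictly in every component.

As long as $V\ge y$, we have $|F|\le b/y$, and \eqref{volt} yields
$$
|V-x^0|\le M(b/y)=x^0-\Gamma(y)<x^0-y .
$$
Since $V(0)=x^0>y$, continuity shows that these inequalities hold on the whole interval of existence. The linear part of the system is stable and its input $F$ is bounded, so this interval is $[0,\infty)$.

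{\bf Claim II)} The same estimate shows that if $V\ge x>0$ at all times, then $V\ge\Gamma(x)$ at all times. The iterates of $\Gamma$ from $y$ increase to a fixed point $\ell>y$, and thus $V\ge\ell$. Put $\phi:=\ell-y>0$ and $D:=\diag(b_i/\ell_i^2)$. Then
$$
MD\phi\le M(b/y-b/\ell)=\ell-\Gamma(y)<\phi .
$$
As $K$ decays exponentially, there are $\gamma>0$ and $\vartheta<1$ such that $M_\gamma:=\int_0^\infty e^{\gamma t}|K|\,dt$ is finite and
\begin{equation}
\label{contr}
M_\gamma D\phi\le\vartheta\phi .
\end{equation}
Let $\|x\|_\phi:=\max_i|x_i|/\phi_i$. For $x,x'\ge\ell$ we have $|\bar P/x-\bar P/x'|\le D|x-x'|$. Since $0\le Z\le M$, the map $x\mapsto x^0-Z(\bar P/x)$ sends $\{x\ge\ell\}$ into itself and is a contraction there for $\|\cdot\|_\phi$. Its fixed point $\bar x$ solves $A\bar x+\bar P/\bar x=w$.

Let $P=\bar P$ on $[t_0,\infty)$ and $\delta(t):=|V(t)-\bar x|$. By \eqref{volt} and $Z=\int_0^\infty K\,dt$, for $t\ge t_0$,
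$$
\delta(t)\le\int_0^{t-t_0}\!|K(t')|D\,\delta(t-t')\,dt'+2\int_{t-t_0}^\infty\!|K(t')|\,(b/\ell)\,dt' .
$$
The last term is at most $c_1e^{-\gamma t}\phi$ for a constant $c_1$. By \eqref{contr}, the maximum $\mu$ of $e^{\gamma t}\|\delta(t)\|_\phi$ over any interval $[t_0,t_1]$ satisfies $\mu\le\vartheta\mu+c_1$. This proves exponential convergence.

Let $x'$ be any positive solution, and let $\tilde x:=\max\{x',\bar x\}$ component-wise. The off-diagonal entries of $A$ are nonpositive, so $A\tilde x+\bar P/\tilde x\le w$. Hence $A(\tilde x-\bar x)\le D(\tilde x-\bar x)$, and $0\le\tilde x-\bar x\le ZD(\tilde x-\bar x)$. Now \eqref{contr} forces $\tilde x=\bar x$, that is, $x'\le\bar x$.

Finally, the linearization at the equilibrium is a stable linear system in feedback with $\diag(\bar P_i/\bar x_i^2)$. For $\re s\ge0$, the loop matrix $\hat K(s)\diag(\bar P_i/\bar x_i^2)$ is bounded in modulus by $MD$, so its spectral radius is below one. Thus the closed loop has no eigenvalue with $\re s\ge0$. \qed

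\section{Proofs of Proposition~\ref{lower} and Corollary~\ref{cor}}
\label{appE}

{\bf Proof of Proposition~\ref{lower}:} Suppose that such a solution exists. Then $F_i\in[2\beta/3,2\beta]$ at the leaves. At the other buses $F_i=0$, hence $I_i=0$ by \eqref{lag}. In particular, Lemma~\ref{lapl} applies. From now on, $I$, $F$ and $W$ denote averages over the leaves, and $u_l$ denotes the average of $u$ over the buses at distance $l$ from the root. With $\gamma:=s(1+s)/300$, averaging the nodal equations gives
\begin{equation}
\label{rec}
\begin{aligned}
2\hat u_1&=(2+\gamma)\hat u_0,\\
2\hat u_{l+1}&=(3+\gamma)\hat u_l-\hat u_{l-1},\qquad1\le l<d,\\
(1+s)\hat I&=(2+\gamma)\hat u_d-\hat u_{d-1}.
\end{aligned}
\end{equation}

{\em The root voltage has a bounded transform.} Let $0<\sigma\le1/2$. At $s=\sigma$ we have $\gamma>0$, and \eqref{rec} gives $\hat u_l=a_l\hat u_0$ with $1=a_0\le a_1\le\dots\le a_d$. Since $|u_d|\le1/2$, it follows that $|\hat u_0(\sigma)|\le1/(2\sigma)$. The root voltage $1-u_0$ is positive. So on the line $\re s=\sigma$ its transform is bounded in modulus by its value at $\sigma$, which is at most $3/(2\sigma)$. Therefore $|\hat u_0(s)|\le5/(2\sigma)$ on this line.

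{\em The current is exponentially small on a band.} On the segment $\Sigma:=\{\sigma+\ii\omega:30\le\omega\le31\}$, the real and imaginary parts of $3+\gamma$ are at most $62/300$ in modulus. So $|3+\gamma|\le1/3$ and $|2+\gamma|\le4/3$. By \eqref{rec},
$$
|\hat u_1|\le\tfrac23|\hat u_0|,\qquad|\hat u_{l+1}|\le\tfrac16|\hat u_l|+\tfrac12|\hat u_{l-1}| ,
$$
and induction gives $|\hat u_l|\le0.8^l|\hat u_0|$. Since $|1+s|\ge30$, the last line of \eqref{rec} yields
\begin{equation}
\label{band}
|\hat I(s)|\le0.8^d/(4\sigma),\qquad s\in\Sigma .
\end{equation}

{\em Case (i).} Let $\Theta:=\max\{cd,1\}$ and $\sigma:=1/(12\Theta)$. We have $|W|\le2\beta\Theta$ and $\hat I=\hat F+s\hat W$. So for $\re s\ge\sigma$,
$$
|\hat I(s)|\le2\beta(1+\Theta|s|)/\sigma\le3\beta|1+\Theta s|/\sigma .
$$
Hence the function
$$
\Phi(s):=\frac{\sigma\hat I(s)}{3\beta(1+\Theta s)}
$$
is holomorphic and bounded by $1$ in modulus on this half-plane. At the point $2\sigma$ we have $2\sigma\hat I(2\sigma)\ge2\beta/3-4\sigma\beta\Theta=\beta/3$, so $\Phi(2\sigma)\ge1/21$. On $\Sigma$, \eqref{band} and $\beta\ge0.9^d$ give $|\Phi|\le(8/9)^d$.

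The function $\ln|\Phi|$ is subharmonic and nonpositive. Bounding it by its Poisson integral, and keeping only the part over $\Sigma$, we get
\begin{equation}
\label{pois}
\ln21\ge\frac1\pi\int_{30}^{31}\frac{-\sigma\ln|\Phi(\sigma+\ii\omega)|}{\sigma^2+\omega^2}\,d\omega\ge\frac\sigma{3100}\min_\Sigma\ln\frac1{|\Phi|}.
\end{equation}
Thus $\Theta\ge d\ln(9/8)/(37200\ln21)>10^{-6}d$. For $c:=10^{-6}$ and large $d$, this is a contradiction.

{\em Case (ii).} Take $\Theta:=1$ and $\sigma:=1/12$, and define $\Phi$ with $\hat F=(1+Ts)^k\hat I$ in place of $\hat I$. The estimates $|\Phi|\le1$ and $\Phi(2\sigma)\ge1/21$ hold as before, now without the term $W$. On $\Sigma$, by \eqref{band},
$$
|\Phi|\le(1+32T)^k(8/9)^d\le e^{-d/60}.
$$
This contradicts \eqref{pois} for large $d$. \qed

{\bf Proof of Corollary~\ref{cor}:} The upper bound follows from Proposition~\ref{main} under {\bf (a)}. For the lower bound, let $d$ be the largest integer with $2^{d+2}\le N$. For $N\ge300$, the network $\mathcal T_d$ satisfies Assumption~\ref{ass}. Let $b$ equal $\beta:=0.9^d$ at the leaves and $0$ elsewhere, so that $Zb=\beta\one$. For $y:=\frac12\one$ we get $y+Z(b/y)=(\frac12+2\beta)\one$, so \eqref{margin} holds for large $d$. Statement {\bf I)} with $P\equiv b$ would keep all voltages in $[1/2,3/2]$. By Proposition~\ref{lower}(i), this is impossible with a lag of at most $c\tau d$. \qed

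\end{document}
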